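\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[left=2.4cm,right=2.4cm,top=2.3cm,bottom=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\mkern-1.5mu\lvert\mkern-1.5mu\lvert #1\rvert\mkern-1.5mu\rvert\mkern-1.5mu\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}

\title{A quarter-power law for Polyak--\L{}ojasiewicz basins:\\
the complexity of bilinearly coupled minimax problems\\
and applications to distributionally robust optimization}
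\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth problems $\min_x\max_y f(x,y)$ in which $f(\cdot,y)$ satisfies the Polyak--\L{}ojasiewicz (P\L{}) inequality for every $y$ and $f(x,\cdot)$ is strongly concave, with condition numbers $\kappa_x$ and $\kappa_y$. Up to logarithms, known methods need $\kappa_x\sqrt{\kappa_y}$ gradient evaluations, and known lower bounds give $\kappa_x+\sqrt{\kappa_x\kappa_y}$. We show that for bilinear coupling neither is the answer. The deterministic first-order complexity at high accuracy is
\[
\kappa_x\,\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y}
\]
up to logarithmic factors. The upper bound extends to nonlinear couplings whose Gram matrix stays comparable to a known matrix, and to local basins that are deep relative to the initial duality gap. It assumes nothing about how the minimizers drift with $y$. For an arbitrary coupling that is affine in $y$, with a known regularizer, a global P\L{} inequality and $\kappa_y\ge\kappa_x$, we obtain $\kappa_x^{5/4}\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y}$, again up to logarithms. This case covers distributionally robust optimization over finite mixtures.
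\end{abstract}

\section{Introduction \& motivation}

In distributionally robust optimization (DRO) a learner chooses a model $x$, an adversary chooses a data distribution $y$, and the pair plays
\begin{equation}\label{problem}
\min_x\ \max_{y\in Y}\ f(x,y).
\end{equation}
The risk of a trained network is not convex in $x$, but near its minimizers it can satisfy the P\L{} inequality \cite{KNS,LZB}. Dixit, Upadrashta and Cloninger \cite{DUC} build a theory on this. For each $y$ the learner has a basin with a \L{}ojasiewicz inequality, the adversary's objective is strongly concave, and the goal is a \emph{basin saddle point}. Their method alternates one ascent step with $J$ descent steps. In the P\L{} case it converges linearly, provided the set of minimizers moves with a small Lipschitz constant as $y$ changes. We ask the quantitative question behind their work: \emph{how many gradient evaluations does it cost to follow a basin that the adversary keeps moving?}

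Let $\kappa_x$ and $\kappa_y$ be the two condition numbers. Minimizing one P\L{} function costs order $\kappa_x$, and this cannot be accelerated \cite{YFL}. Strongly convex problems already force $\sqrt{\kappa_x\kappa_y}$ \cite{ZHZ}. In the other direction, $\Ot(\kappa_x)$ proximal steps on $\max_yf(\cdot,y)$ suffice \cite[Lemma 5.1]{CYL}, and each costs $\Ot(\sqrt{\kappa_y})$ \cite{LJJ}. The product $\Ot(\kappa_x\sqrt{\kappa_y})$ is the best bound we know of. When $\kappa_x=\kappa_y=\kappa$, the truth therefore lies between $\kappa$ and $\kappa^{3/2}$.

One might expect the product to be optimal, since product bounds are optimal for finding stationary points of general nonconvex problems \cite{LTZJ,ZYGKH,PL}. Those proofs insert a chain of dual variables into each link of a primal chain. If $y$ is frozen before such a chain has been traversed, the learner stops at a stationary point that is not a minimizer. A basin forbids this, because the P\L{} inequality must hold for \emph{every} frozen $y$. We show that this requirement is worth exactly half of the exponent of $\kappa_y$ when the coupling is bilinear. For $\kappa_x=\kappa_y=\kappa$ the answer is $\kappa^{5/4}$.

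\subsection{Our contributions}
\begin{itemize}
\item Theorem \ref{thmstable} gives an $\Ot(\kappa_x\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y})$ method for bilinear coupling. It also covers nonlinear couplings whose Gram matrix is within a factor $\chi$ of a known matrix, at the price of a factor $\chi$. It works inside a local basin whose depth is at least $21$ times the initial duality gap.

\item Theorem \ref{thmlower} shows that deterministic methods need $\Omega(\kappa_x\kappa_y^{1/4}/\log\kappa_x)$ queries on bilinear problems, for $\log^2\kappa_x\lesssim\kappa_y\le(\kappa_x/\log\kappa_x)^2$. At the two ends of this range it meets the known lower bounds. The complexity of the bilinear class is thus determined up to logarithms (Corollary \ref{cortight}). The lower bound holds a fortiori for general couplings.

\item Theorem \ref{thmaffine} needs no control of the Gram matrix. If $f$ is affine in $y$ up to a known regularizer, the P\L{} inequality is global and $\kappa_y\ge\kappa_x$, then $\Ot(\kappa_x^{5/4}\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y})$ queries suffice. This is within a factor $\kappa_x^{1/4}$ of the lower bound. Section \ref{secDRO} applies it to constrained DRO.
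\end{itemize}
All results concern the \L{}ojasiewicz exponent $2$ and a convex set $Y$ in Euclidean space. For couplings outside these two classes we do not improve the product upper bound.

\paragraph{Relation to existing frameworks.}
Multi-step descent under a P\L{} condition goes back to \cite{NSHLR}. The larger two-sided P\L{} class is treated in \cite{YKH,CYL,RMLS}. There the best rate is $\Ot(\kappa_x\kappa_y)$, and \cite{CYL} asks for lower bounds. Our method keeps the shape of the iteration in \cite{DUC}, one update of $y$ followed by $J$ descent steps, but needs no drift hypothesis. Skipping expensive evaluations in this way is the idea of gradient sliding \cite{Lan}. Our outer loop, which either raises a certified value or moves a prox-center, is modeled on level methods \cite{LNN}.

The lower bound uses zero-chains and resisting oracles \cite{CDHS}, gated chains as in \cite{YFL}, consensus paths as in \cite{Scaman}, and the decreasing rewards of the classical nonsmooth hard instance \cite{NY}. The new ingredient is a second, purely primal route through every link. Its progress is paid for out of a shared budget, and this keeps the P\L{} inequality true for all $y$.

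\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{y}_K^2=\ip{y}{Ky}$, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\Ot$ hides powers of logarithms of the condition numbers, of $\chi$, and of the ratio of initial to final accuracy. The Bregman divergence of a convex function $P$ is $D_P(t',t)=P(t')-P(t)-P'(t)(t'-t)$.

\section{The min-max problem and convergence analysis}\label{secupper}

\subsection{Problem formulation}
Let $Y$ be a closed convex subset of a Euclidean space and let $0<\mu_x,\mu_y\le L$. We assume the following.
\begin{itemize}
\item[\textbf{C1.}] The gradient of $f$ is $L$-Lipschitz on $\R^d\times Y$.
\item[\textbf{C2.}] For every $x$, the function $f(x,\cdot)$ is $\mu_y$-strongly concave on $Y$.
\item[\textbf{C3.}] There are an open set $U\subseteq\R^d$ (the \emph{basin}) and $H\in(0,\infty]$ (its \emph{depth}) such that, for every $y\in Y$, the value $\Psi(y):=\inf_{x\in U}f(x,y)$ is finite and
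\[
\norm{\nabla_xf(x,y)}^2\ge2\mu_x\big(f(x,y)-\Psi(y)\big)\ \text{ on }U,\qquad f(x,y)\ge\Psi(y)+H\ \text{ on }\partial U.
\]
\end{itemize}
We call \textbf{C3} \emph{global} if $U=\R^d$ and $H=\infty$. Put $\kappa_x=L/\mu_x$, $\kappa_y=L/\mu_y$, $\Phi(x)=\max_{y\in Y}f(x,y)$ and $\Psi^*=\sup_Y\Psi$. The local condition of \cite{DUC} with $\beta=2$ implies \textbf{C3}. In their notation one takes $U=\mathcal S^*(y_0)+\mathcal B_{\delta/2}(0)$, $\mu_x=C_\beta/2$ and $H=C_\beta\delta^2/64$.

\begin{defn}
For $(x,y)\in U\times Y$ let $\gap(x,y)=\Phi(x)-\Psi(y)\ge0$. A \emph{basin saddle point} is a pair with zero gap.
\end{defn}

Each upper bound uses one of two conditions on the coupling.
\begin{itemize}
\item[\textbf{C4.}] \textbf{(Stable kernel)} There are $\chi\ge1$ and a symmetric matrix $K$ with $\mu_yI\preceq K\preceq2\chi LI$ such that, for $x,x'\in\overline U$ and $y,y'\in Y$,
\begin{align}
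\norm{\nabla_yf(x,y)-\nabla_yf(x',y)}_{K^{-1}}^2&\le L\norm{x-x'}^2,\label{K1}\\
\norm{y-y'}_K^2&\le\chi\Big(\mu_y\norm{y-y'}^2+\tfrac1L\norm{\nabla_xf(x,y)-\nabla_xf(x,y')}^2\Big).\label{K2}
\end{align}
\item[\textbf{C4'.}] \textbf{(Affine coupling)} $f(x,y)=g(x)+\ip{y}{a(x)}-R(y)$, where $R$ is known to the algorithm.
\end{itemize}
A \emph{bilinear} problem is one of the form $f=g(x)+\ip{y}{Bx}-R(y)$. It satisfies \textbf{C4} with $\chi=1$ and $K=\mu_yI+BB^T/L$. If $Bx$ is replaced by a nonlinear $a(x)$, then \eqref{K1} and \eqref{K2} hold whenever $K/\chi\preceq\mu_yI+Da(x)Da(x)^T/L\preceq K$ for all $x$.

A \emph{query} returns $f$ and $\nabla f$ at one point. Projections onto $Y$ are free. Under \textbf{C4}, a product with $K$ counts as a query. For bilinear problems such a product is obtained from $\mathcal O(1)$ ordinary queries by taking differences of gradients. Under \textbf{C4'}, minimizing $R$ plus a quadratic over $Y$ is free. The algorithm is given $L,\mu_x,\mu_y$ (and $\chi$), a pair $(x^0,y^0)\in U\times Y$, and numbers $\Delta\ge\gap(x^0,y^0)$ and $\varepsilon\in(0,\Delta]$. Dividing $f$ by $L$, \emph{we assume $L=1$ in the rest of this section and in Appendix \ref{appupper}}.

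\begin{lem}\label{lembasic}
Assume \textbf{C1--C3}.
\begin{enumerate}
\item[(a)] Let $x\in U$ and $f(x,y)<\Psi(y)+H$. Then $\norm{\nabla_xf(x,y)}^2\le2(f(x,y)-\Psi(y))$. Gradient descent on $f(\cdot,y)$ from $x$ with step $1$ stays in $U$, multiplies $f-\Psi(y)$ by at most $1-\mu_x$ per step, and converges to a minimizer in $U$.
\item[(b)] $\Psi$ is $\mu_y$-strongly concave and has a unique maximizer $y^*$. Under \textbf{C4} it is $(1/\chi)$-strongly concave for $\norm{\cdot}_K$.
\item[(c)] If $x\in U$, $f(x,y)-\Psi(y)\le\delta<H$ and $\Psi^*-\Psi(y)\le\delta$, then $\gap(x,y)\le25\kappa_x^2\kappa_y\delta$. In particular a basin saddle point exists.
\end{enumerate}
\end{lem}
The proof is in Appendix \ref{appbasic}. By (c), it is enough to maximize $\Psi$ to high accuracy.

\subsection{Level ascent with multi-step descent}
The method keeps a dual point $y$, a certified value $\psi\le\Psi(y)$, and a center $z$ that estimates $y^*$. The adversary may move only a fraction $\theta$ of the way from $y$ to a point $y'\in Y$, and pays for the distance from $y'$ to $z$. Its objective $W(x,y')$, the norm $\tn{\cdot}$ and the parameters are as follows.

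\emph{Under \textbf{C4}:} $\tn{\cdot}=\norm{\cdot}_K$, $m=1/\chi$, $J=\lfloor\min\{\kappa_x,\sqrt{\kappa_y}\}\rfloor$, $\theta=1/(2\sqrt{\chi J})$, and
\[
W(x,y')=f\big(x,(1-\theta)y+\theta y'\big)-\tfrac m2\tn{y'-z}^2 .
\]
\emph{Under \textbf{C4'}:} $\tn{\cdot}=\norm{\cdot}$, $m=\mu_y$, $J=\lfloor\min\{\kappa_x,\sqrt{\kappa_y/\kappa_x}\}\rfloor$, $\theta=1/(24\sqrt{\kappa_xJ})$, $\gamma=\sqrt{\kappa_x/J}$, and
\[
W(x,y')=(1-\theta)f(x,y)+\theta E(x,y')-\tfrac m2\tn{y'-z}^2,\qquad E(x,y')=\min_u\big\{f(u,y')+\gamma\norm{u-x}^2\big\}.
\]
In both cases $\Psi$ and $W(x,\cdot)$ are $m$-strongly concave for $\tn{\cdot}$. The Lyapunov function is
\[
F(x)=\max_{y'\in Y}W(x,y'),
\]
and $\tilde y$ denotes the maximizer. Both $W$ and $F$ depend on the current $y$ and $z$.

\begin{algorithm}[ht]
\caption{Level ascent with multi-step descent}\label{alg}
\begin{algorithmic}[1]
\State $y\gets y^0$,\quad $\psi\gets f(x^0,y^0)-\Delta$,\quad $\Gamma\gets2\Delta$,\quad $\delta\gets\varepsilon/(25\kappa_x^2\kappa_y)$
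\While{$\Gamma>\delta$}\Comment{a phase}
\State $\bar y\gets y$,\quad $z\gets y$,\quad $x\gets x^0$,\quad $D\gets\sqrt{2\Gamma/m}$,\quad $e\gets\mu_x\theta^2\Gamma/400$
\Repeat\Comment{a round}
\State Find $\hat y\in Y$ with $W(x,\hat y)\ge F(x)-e$, and a number $\hat F$ with $|\hat F-F(x)|\le e$.\label{lineresp}
\If{$\hat F\le\psi+\theta\Gamma/6$}
\State \textbf{Cut:} $z\gets$ the $\tn{\cdot}$-projection of $\hat y$ onto $\{\tn{\cdot-\bar y}\le D\}$,\quad $x\gets x^0$
\Else
\State $y_\theta\gets(1-\theta)y+\theta\hat y$
\State $x'\gets$ the result of $J$ gradient steps of size $1$ on $f(\cdot,y_\theta)$ from $x$
\State $b\gets f(x,y_\theta)-f(x',y_\theta)$,\quad $\psi'\gets f(x,y_\theta)-2b/(\mu_xJ)$
\If{$\psi'\ge\psi+\theta\Gamma/32$} \textbf{Ascent:} $y\gets y_\theta$,\ $\psi\gets\psi'$,\ $x\gets x^0$
\Else\ \textbf{Descent:} $x\gets x'$
\EndIf
\EndIf
\Until{this phase has made more than $16/\theta$ cuts}
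\State $\Gamma\gets\Gamma/2$
\EndWhile
\State Take $\lceil\kappa_x\log(2\Delta/\delta)\rceil$ gradient steps on $f(\cdot,y)$ from $x^0$, and return the result with $y$.
\end{algorithmic}
\end{algorithm}

\subsection{Technical results for Lyapunov convergence}
In this subsection we assume the hypotheses of Theorem \ref{thmstable} or of Theorem \ref{thmaffine} below. Call the state of the algorithm \emph{admissible} if
\begin{equation}\label{adm}
\psi\le\Psi(y),\quad\Psi^*-\psi\le\Gamma\le2\Delta,\quad\Phi(x^0)\le\psi+2\Delta,\quad\tn{y-z}\le3D,\quad x\in U,\quad F(x)\le\psi+2\Delta.
\end{equation}

\begin{lem}\label{lemlyap}
In an admissible state,
\begin{equation}\label{cutineq}
F(x)\ge(1-\theta)\psi+\theta\Psi^*+\tfrac m2\big(\tn{y^*-\tilde y}^2-\tn{y^*-z}^2\big).
\end{equation}
If the round is not a cut, then $x'\in U$, $\psi'\le\Psi(y_\theta)$, and
\begin{equation}\label{descineq}
F(x')\le F(x)-\tfrac{\mu_xJ}{4}\big(F(x)-\psi'\big)+3e.
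\end{equation}
\end{lem}

\begin{lem}\label{lemcost}
In an admissible state, line \ref{lineresp} takes $\Ot(\sqrt{\chi\kappa_y})$ queries under \textbf{C4}, and $\Ot(\sqrt{\kappa_y/\kappa_x})$ queries under \textbf{C4'}.
\end{lem}

The proofs are in Appendices \ref{applyap} and \ref{appcost}. Inequality \eqref{cutineq} says that a low value of $F$ moves the center toward $y^*$. Inequality \eqref{descineq} says that $F$ keeps falling at the full P\L{} rate until a better dual value is certified, although the adversary is consulted only once in $J$ steps.

\subsection{Main theorems}

\begin{theorem}\label{thmstable}
Assume \textbf{C1--C4} and $H\ge21\Delta$. Algorithm \ref{alg} returns $(x,y)\in U\times Y$ with $\gap(x,y)\le\varepsilon$ after
\[
\Ot\Big(\chi\big(\kappa_x\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y}\big)\Big)
\]
queries.
\end{theorem}

\begin{theorem}\label{thmaffine}
Assume \textbf{C1}, \textbf{C2}, global \textbf{C3}, \textbf{C4'} and $\kappa_y\ge\kappa_x$. Algorithm \ref{alg} returns $(x,y)$ with $\gap(x,y)\le\varepsilon$ after
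\[
\Ot\big(\kappa_x^{5/4}\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y}\big)
\]
queries.
\end{theorem}
Both theorems are proved in Appendix \ref{appmain}.

\begin{rem}[Origin of the exponent]
Take $\chi=1$ and $\kappa_y\le\kappa_x^2$. The learner can ignore the adversary for $J$ steps if the adversary's response has stiffness at most $1/J$. That stiffness is $\theta^2/m$, so $\theta\approx J^{-1/2}$. A phase then has about $\sqrt J$ cuts and ascents, each preceded by about $\kappa_x$ descent steps. One response costs $\sqrt{\kappa_y}$ queries, and $J=\sqrt{\kappa_y}$ balances it against the descent steps. The total is $\kappa_x\kappa_y^{1/4}$.
\end{rem}

\section{A matching lower bound}\label{seclower}

\begin{theorem}\label{thmlower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa_x\ge C$ and
\[
C\log^2\kappa_x\le\kappa_y\le(\kappa_x/\log\kappa_x)^2,
\]
and let $L,\Delta>0$. For every deterministic algorithm making at most
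\[
c\,\kappa_x\kappa_y^{1/4}/\log\kappa_x
\]
queries, there is a bilinear problem satisfying \textbf{C1}, \textbf{C2} and global \textbf{C3} for which $\gap(0,0)\le\Delta$ and the output has gap at least $\Delta/16$. In this problem $Y$ is a whole Euclidean space and $R$ is a multiple of $\norm{y}^2$.
\end{theorem}

\begin{corollary}\label{cortight}
Let $\kappa_x\ge C$ and $\Delta/\varepsilon\ge(\kappa_x\kappa_y)^C$. In unrestricted dimension, the deterministic complexity of bilinear problems satisfying \textbf{C1}, \textbf{C2} and global \textbf{C3} is $\kappa_x\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y}$, up to powers of $\log(\Delta/\varepsilon)$.
\end{corollary}
\begin{proof}
Theorem \ref{thmstable} gives the upper bound. In the range of Theorem \ref{thmlower} the first term dominates and is matched. For smaller $\kappa_y$ the expression is $\Ot(\kappa_x)$. Reducing the suboptimality of a P\L{} function by a large constant factor takes $\Omega(\kappa_x)$ queries \cite{YFL}, and this is the case $B=0$.

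For larger $\kappa_y$ the expression is $\Ot(\sqrt{\kappa_x\kappa_y})$. On strongly convex--strongly concave bilinear quadratics, reducing the distance to the saddle point by a factor $\eta$ takes $\Omega(\sqrt{\kappa_x\kappa_y}\log(1/\eta))$ queries \cite{ZHZ}. On such problems the gap and the squared distance agree up to powers of $\kappa_x\kappa_y$.
\end{proof}

\subsection{The hard instance}
Symbols introduced in this section are local to it and to Appendix \ref{applower}. Fix a small absolute constant $c_0\le1/10$, chosen in Appendix \ref{appPL}, and integers $n\ge2$ and $j$. Let $\mathcal A=\{1,\frac12,\frac14,\dots,\alpha_{\min}\}$ with $c_0/(2n)<\alpha_{\min}\le c_0/n$. Put $S=|\mathcal A|=\mathcal O(\log n)$ and $\nu=c_0/(n+j)$. We assume $j\ge4S$.

We use a ramp $\sigma$ and a smooth step $s$:
\[
\sigma(t)=\int_0^t\min\{\tau_+,1\}\,d\tau,\qquad s(t)=3t^2-2t^3\ \text{ on }[0,1],
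\]
with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. Note that $t-\frac12\le\sigma(t)\le t_+$.

The variable $x=(\xi_1,\dots,\xi_n)$ has $n$ \emph{levels}. A level $\xi$ consists of an entrance $r\in\R$, a path $u\in\R^j$, an exit $h\in\R$, and one \emph{run} $z^\alpha\in\R^{j+1}$ for each $\alpha\in\mathcal A$. Write $v=(r,u)$ and $b^\alpha=(\alpha,\dots,\alpha,1)\in\R^{j+1}$. For $z\in\R^{j+1}$ define
\begin{gather*}
Z_\alpha(z)=\sum_{i=1}^{j+1}\alpha\,\sigma\Big(\frac{z_i}{\alpha}+2s\Big(\frac{z_{i-1}}{\alpha}\Big)\Big),\qquad\text{with }s(z_0/\alpha):=1,\\
T_\alpha(v,z)=j\alpha^2\,\sigma\Big(\frac{\norm{v}-Z_\alpha(z)}{j\alpha}\Big),\qquad
\omega_\alpha(z)=\tfrac12\dist\Big(z,\prod_i[0,b_i^\alpha]\Big)^2 .
\end{gather*}
The \emph{cost} and the \emph{gate} of a level are
\begin{align*}
V(\xi)&=\tfrac12r_-^2+\tfrac1{2j}(r-1)_+^2+\tfrac12\dist(h,[0,1])^2+\tfrac\nu2\big(\norm{v}^2+h^2\big)+\sum_{\alpha\in\mathcal A}\big(T_\alpha(v,z^\alpha)+\omega_\alpha(z^\alpha)\big),\\
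G(\xi)&=s\Big(\big\lVert\big(h,(z^\alpha_{j+1})_{\alpha\in\mathcal A}\big)_+\big\rVert\Big).
\end{align*}
Put $G_l=G(\xi_l)$ and $G_0=1$. Level $l$ carries the \emph{mass} $p_l=\sigma(r_l+2G_{l-1})$ and has the \emph{reward} $c_l=1-l/(2n)$. Define
\[
O(p)=\max_{\pi\ge0}\Big\{-\sum_{l=1}^n(c_l-\pi)_+\,p_l-\frac n2\pi^2\Big\},\qquad g(x)=O(p(x))+\sum_{l=1}^nV(\xi_l).
\]
Finally, $y$ has $j+1$ coordinates $y_0,\dots,y_j$ per level, and on each level
\[
Bx=\Big(\frac r{\sqrt j}-u_1,\ u_1-u_2,\ \dots,\ u_{j-1}-u_j,\ u_j-\frac h{\sqrt j}\Big).
\]
The instance is
\begin{equation}\label{hard}
f(x,y)=g(x)+\ip{y}{Bx}-\frac{\norm{y}^2}{2j(j+1)}.
\end{equation}

Here is the idea. A level's reward is invisible until the previous gate starts to open. There are two ways to open a gate, and each takes about $j$ queries. The adversary can carry the force on $r$ along the path to $h$. If it does not, $\norm v$ grows and drives a run, whose last coordinate opens the gate. Either way a gradient is available, so no frozen $y$ creates a spurious stationary point. The price $\pi$ limits how much the learner can gain from the levels ahead. As a result the P\L{} condition number is only about $n\sqrt j$, while the chain has length $nj$.

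\subsection{Properties of the instance}

\begin{proposition}\label{propPL}
The function \eqref{hard} has a $C$-Lipschitz gradient. For all $x$ and $y$,
\[
f(x,y)-\inf f(\cdot,y)\le CS\big(n\sqrt j+j\big)\norm{\nabla_xf(x,y)}^2 .
\]
\end{proposition}

Within a level, give \emph{depth} $1$ to $r$, depth $i+1$ to $u_i$, $y_i$ and $z_i^\alpha$, and depth $j+2$ to $h$. On level $l$, add $(l-1)(j+2)$ to these depths.

\begin{proposition}\label{propchain}
\begin{enumerate}
\item[(a)] If all coordinates of $(x,y)$ of depth at least $t$ vanish, then all partial derivatives of $f$ of depth at least $t+1$ vanish.
\item[(b)] $\gap(0,0)\le n/2$. If $\xi_l=0$ for all $l>k$, where $k+1\le n/128$, then $\gap(x,y)\ge n/32$ for every $y$.
\end{enumerate}
\end{proposition}
Appendix \ref{applower} proves both propositions and deduces Theorem \ref{thmlower}.

\section{Special case: constrained DRO}\label{secDRO}

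The analysis in \cite{DUC} replaces the ambiguity set by a strong penalty. When the risk is affine in the parameters of the distribution, Theorem \ref{thmaffine} handles the constrained problem at any radius. Consider
\begin{equation}\label{DRO}
\min_{\mathbf w\in\R^d}\ \max_{y\in Y}\ f(\mathbf w,y),\qquad f(\mathbf w,y)=\mathbb E_{\mathbf z\sim\mathbb P_y}[\ell(\mathbf w;\mathbf z)],
\end{equation}
in either of two models.
\begin{itemize}
\item \emph{Mixtures.} $\mathbb P_y=\sum_iy_i\mathbb P_i$ for finitely many fixed distributions, Gaussian or not, and $Y$ is a closed convex set of weights.
\item \emph{Covariance shifts.} $\mathbb P_y$ is Gaussian with a fixed mean and covariance $y$, the loss is a polynomial of degree at most two in $\mathbf z$, and $Y$ is a closed Bures--Wasserstein ball of positive semidefinite matrices. This ball is convex because $y\mapsto\operatorname{tr}(\Lambda^{1/2}y\Lambda^{1/2})^{1/2}$ is concave, where $\Lambda$ is its center.
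\end{itemize}
In both models $f$ is affine in $y$.

\begin{corollary}\label{corDRO}
Suppose \eqref{DRO} satisfies \textbf{C1} and global \textbf{C3}, and $Y$ has Euclidean diameter at most $D_Y$. For $\varepsilon\le\min\{\Delta,LD_Y^2/\kappa_x\}$, a pair with gap at most $\varepsilon$ can be found with
\[
\Ot\bigg(\kappa_x^{5/4}\Big(\frac{LD_Y^2}{\varepsilon}\Big)^{1/4}+\sqrt{\frac{\kappa_xLD_Y^2}{\varepsilon}}\bigg)
\]
queries.
\end{corollary}
\begin{proof}
Subtract $R(y)=\varepsilon\norm{y-y^0}^2/(2D_Y^2)$ from $f$. This preserves \textbf{C3}, at most doubles $L$, and does not increase $\gap(x^0,y^0)$. It lowers the gap of any pair by at most $\varepsilon/2$. Apply Theorem \ref{thmaffine} with $\mu_y=\varepsilon/D_Y^2$ and accuracy $\varepsilon/2$.
\end{proof}
The proximal point bound for this problem is $\Ot(\kappa_x\sqrt{LD_Y^2/\varepsilon})$. Corollary \ref{corDRO} improves it by a factor that grows to $\sqrt{\kappa_x}$ as $\varepsilon$ decreases.

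\section{Conclusion \& future work}

For bilinear coupling, following a P\L{} basin against a strongly concave adversary costs $\kappa_x\kappa_y^{1/4}+\sqrt{\kappa_x\kappa_y}$ deterministic queries, up to logarithms. The two costs do not simply add, and they do not fully multiply. Three questions remain open here. First, for a general coupling our results leave a polynomial gap. At $\kappa_x=\kappa_y=\kappa$ the complexity lies between $\kappa^{5/4}$ and $\kappa^{3/2}$, and we do not know whether a changing Gram matrix makes the problem harder. Second, our lower bound does not cover randomized methods. Third, we have not treated the \L{}ojasiewicz exponents below $2$ or the curved dual domains considered in \cite{DUC}.

\appendix

\section{Proofs for section \ref{secupper}}\label{appupper}

\subsection{Proof of Lemma \ref{lembasic}}\label{appbasic}
(a) The function $f(\cdot,y)$ does not increase along a gradient step, and a full step lowers it by at least $\frac12\norm{\nabla_xf}^2$. A path that starts below $\Psi(y)+H$ therefore never meets $\partial U$. This gives the gradient bound and, with \textbf{C3}, the contraction. The step lengths decay geometrically, so the iterates converge. The limit has value $\Psi(y)$, so it is not on $\partial U$.

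(b) As an infimum of continuous $\mu_y$-strongly concave functions, $\Psi$ is upper semicontinuous and $\mu_y$-strongly concave. Hence it has a unique maximizer and is continuous on segments. Let $x\in U$ minimize $f(\cdot,y)$, so that $\nabla_xf(x,y)=0$. For $y'$ near $y$ on a segment, part (a) applies at $(x,y')$. With \textbf{C2} and \eqref{K2} it gives
\[
\Psi(y')\le f(x,y')-\tfrac12\norm{\nabla_xf(x,y')}^2\le\Psi(y)+\ip{\nabla_yf(x,y)}{y'-y}-\tfrac1{2\chi}\norm{y'-y}_K^2 .
\]
So on each segment the continuous function $\Psi+\frac1{2\chi}\norm{\cdot}_K^2$ is locally supported from above by an affine function at every point. Such a function is concave.

(c) Let $y'$ maximize $f(x,\cdot)$ and put $A=\Phi(x)-f(x,y)$. Then $\norm{y'-y}^2\le2\kappa_yA$. Let $y_\tau=y+\tau(y'-y)$ with $\tau=1/(4\kappa_x\kappa_y)$. By \textbf{C3}, concavity and (a),
\[
\Psi^*\ge f(x,y_\tau)-\tfrac{\kappa_x}2\norm{\nabla_xf(x,y_\tau)}^2\ge\Psi(y)+\tau A-\kappa_x\big(2\delta+2\tau^2\kappa_yA\big)=\Psi(y)+\tfrac\tau2A-2\kappa_x\delta .
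\]
Thus $A\le24\kappa_x^2\kappa_y\delta$, and $\gap(x,y)\le A+\delta$. For existence take $y=y^*$, let $x$ minimize $f(\cdot,y^*)$ in $U$, and take $\delta=0$.\qed

\subsection{Proof of Lemma \ref{lemlyap}}\label{applyap}
In both cases
\[
W(x,y^*)\ge(1-\theta)\psi+\theta\Psi^*-\tfrac m2\tn{y^*-z}^2 .
\]
Under \textbf{C4} this follows from concavity of $f(x,\cdot)$, and under \textbf{C4'} from $E(x,y^*)\ge\Psi^*$. Strong concavity gives $W(x,y^*)\le F(x)-\frac m2\tn{y^*-\tilde y}^2$, and \eqref{cutineq} follows. Strong concavity also gives
\begin{equation}\label{yerr}
\tn{\hat y-\tilde y}^2\le2e/m .
\end{equation}

Write $w=x'-x$. Each descent step lowers $f(\cdot,y_\theta)$ by at least half its squared length. By Cauchy--Schwarz,
\begin{equation}\label{move}
\norm w^2\le2Jb .
\end{equation}
The same holds for every intermediate point of the descent path, with $b$ the decrease up to that point. If the path stays in $U$, then \textbf{C3} and $\mu_xJ\le1$ give
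\[
b\ge\big(1-(1-\mu_x)^J\big)\big(f(x,y_\theta)-\Psi(y_\theta)\big)\ge\tfrac{\mu_xJ}2\big(f(x,y_\theta)-\Psi(y_\theta)\big).
\]
This says that $\psi'\le\Psi(y_\theta)$. By the definition of $\psi'$,
\begin{equation}\label{bdef}
\tfrac b2=\tfrac{\mu_xJ}4\big(f(x,y_\theta)-\psi'\big).
\end{equation}

\textbf{Case C4.} Suppose $x'\in\overline U$. By \eqref{K1}, the function $y'\mapsto W(x',y')-W(x,y')$ is $\theta\norm w$-Lipschitz for $\tn{\cdot}$. It equals $-b$ at $\hat y$. Using \eqref{yerr}, for every $y'\in Y$,
\begin{align*}
W(x',y')&\le F(x)-\tfrac m2\tn{y'-\tilde y}^2-b+\theta\norm w\big(\tn{y'-\tilde y}+\sqrt{2e/m}\big)\\
&\le F(x)-b+\tfrac{\theta^2}m\norm w^2+e .
\end{align*}
Since $\theta^2/m=1/(4J)$, \eqref{move} yields
\begin{equation}\label{half}
F(x')\le F(x)-\tfrac b2+e .
\end{equation}
Suppose the path had a first point $x''$ on $\partial U$. The same argument gives $F(x'')\le F(x)+e<\psi+3\Delta$. But
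\[
F(x'')\ge W(x'',y)\ge\psi+H-9\Gamma\ge\psi+3\Delta,
\]
a contradiction. So the path stays in $U$. Finally $f(x,y_\theta)\ge W(x,\hat y)\ge F(x)-e$, and \eqref{descineq} follows from \eqref{bdef} and \eqref{half}.

\textbf{Case C4'.} Here $\gamma\ge1$, $\theta\gamma J=1/24$ and $\mu_x\gamma=24\theta$. The function
\[
\mathcal L(u,y')=(1-\theta)f(x,y)+\theta\big(f(u,y')+\gamma\norm{u-x}^2\big)-\tfrac m2\norm{y'-z}^2
\]
is $\theta\gamma$-strongly convex in $u$ and strongly concave in $y'$. It therefore has a saddle point $(\tilde u,\tilde y)$, with value $F(x)$. Let $\hat u$ minimize $\mathcal L(\cdot,\hat y)$ and put $\varrho=\norm{x-\hat u}$. Then $\nabla_xf(\hat u,\hat y)=2\gamma(x-\hat u)$. From
\[
F(x)\ge\mathcal L(\tilde u,\hat y)\ge W(x,\hat y)+\tfrac{\theta\gamma}2\norm{\tilde u-\hat u}^2
\]
we get $\theta\gamma\norm{\tilde u-\hat u}^2\le2e$.

Using $u=\tilde u$ in the definition of $E(x',\cdot)$ gives
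\[
F(x')-F(x)\le(1-\theta)\big(f(x',y)-f(x,y)\big)+\theta\big(2\gamma\ip{x-\tilde u}{w}+\gamma\norm w^2\big).
\]
Moreover
\begin{align*}
2\gamma\ip{x-\tilde u}{w}&=\ip{\nabla_xf(\hat u,\hat y)}{w}+2\gamma\ip{\hat u-\tilde u}{w}\\
&\le f(x',\hat y)-f(x,\hat y)+\tfrac12\norm w^2+\varrho\norm w+\gamma\norm{\hat u-\tilde u}^2+\gamma\norm w^2 .
\end{align*}
By \textbf{C4'}, the function $f(\cdot,y_\theta)-(1-\theta)f(\cdot,y)-\theta f(\cdot,\hat y)$ is constant. Together with \eqref{move} this gives
\[
F(x')-F(x)\le-b+\theta\varrho\norm w+3\theta\gamma\norm w^2+2e\le-\tfrac b2+2J\theta^2\varrho^2+2e .
\]
On the other hand, concavity in $y$ and strong convexity in $u$ give
\[
f(x,y_\theta)\ge\mathcal L(x,\hat y)\ge W(x,\hat y)+\tfrac{\theta\gamma}2\varrho^2\ge F(x)-e+\tfrac{\theta\gamma}2\varrho^2 .
\]
By \eqref{bdef}, $\frac b2\ge\frac{\mu_xJ}4(F(x)-e-\psi')+3J\theta^2\varrho^2$. The terms in $\varrho$ have a nonpositive sum, and \eqref{descineq} follows.\qed

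\subsection{Proof of Lemma \ref{lemcost}}\label{appcost}
We use a standard accelerated method that tolerates gradient errors \cite{AT,DGN}, and recall its proof. Let $\phi=\phi_0+\phi_1$ on $Y$, with minimizer $u^*$. Here $\phi_0$ is $m_0$-strongly convex with an $L_0$-Lipschitz gradient, and $\phi_1$ is convex and known. Let $q=\sqrt{m_0/(4L_0)}$.

Given $u,v\in Y$, put $w=(u+qv)/(1+q)$. Take a vector $\mathsf g$ with $\norm{\mathsf g-\nabla\phi_0(w)}\le\eta$, and let $\lambda(\cdot)=\phi_0(w)+\ip{\mathsf g}{\cdot-w}+\phi_1(\cdot)$. Then
\[
\lambda+\tfrac{m_0}4\norm{\cdot-w}^2-\tfrac{\eta^2}{m_0}\le\phi\le\lambda+L_0\norm{\cdot-w}^2+\tfrac{\eta^2}{m_0}.
\]
Let $v^+$ minimize $M=q\lambda+\frac{m_0}4\big(q\norm{\cdot-w}^2+(1-q)\norm{\cdot-v}^2\big)$ over $Y$, and set $u^+=(1-q)u+qv^+$. Since $u^+-w=q\big(q(v^+-w)+(1-q)(v^+-v)\big)$, convexity gives
\[
\phi(u^+)\le(1-q)\lambda(u)+M(v^+)+\tfrac{\eta^2}{m_0},\qquad M(v^+)\le M(u^*)-\tfrac{m_0}4\norm{u^*-v^+}^2 .
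\]
Hence $\mathcal E=\phi(u)-\phi(u^*)+\frac{m_0}4\norm{v-u^*}^2$ satisfies $\mathcal E^+\le(1-q)\mathcal E+2\eta^2/m_0$.

Apply this to $\phi=-W(x,\cdot)$, starting from $u=v=y$. By \eqref{adm}, the initial error is $F(x)-W(x,y)\le2\Delta+9\Gamma$. With $\eta^2=qm_0e/10$, error $e/2$ is reached in $\Ot(\sqrt{L_0/m_0})$ iterations.

Under \textbf{C4}, take $\phi_1=0$. The gradients are exact, $L_0\le\theta^2+2\le3$ and $m_0\ge\mu_y/\chi$.

Under \textbf{C4'}, take $\phi_1=\theta R$. The minimizer $u(y')$ in $E(x,y')$ is $(1/\gamma)$-Lipschitz in $y'$. The concave function $E(x,\cdot)+R$ has gradient $a(u(y'))$, and $a$ is $1$-Lipschitz. So
\[
L_0/m_0\le1+\theta\kappa_y/\gamma=1+\kappa_y/(24\kappa_x).
\]
Computing $u(y')$ is a strongly convex problem with condition number at most $3$. Gradient descent from $x$ solves it to the required accuracy, in gradient and in value, in logarithmically many steps, provided $\norm{\nabla_xf(x,y')}^2/\Delta$ is polynomially bounded. This proviso holds. Indeed $F(x)\ge W(x,y)$ gives $f(x,y)-\psi\le C\Delta$, so $\norm{\nabla_xf(x,y)}^2\le C\Delta$. The bound on $\mathcal E$ keeps every $y'$ within $C\sqrt{\kappa_y\Delta}$ of $y$.\qed

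\subsection{Proof of Theorems \ref{thmstable} and \ref{thmaffine}}\label{appmain}
We show by induction that the state is admissible at the start of every round. Initially $\psi\le\Psi(y^0)$ and $\Psi^*\le\Phi(x^0)\le\psi+2\Delta$, because $\gap(x^0,y^0)\le\Delta$. The value $\psi$ never decreases, and Lemma \ref{lemlyap} preserves $\psi\le\Psi(y)$.

During a phase, $y$ and $\bar y$ lie within $D$ of $y^*$ by strong concavity, and $z$ lies within $D$ of $\bar y$. So $\tn{y-z}\le3D$. Whenever $x$ is reset, $F(x^0)\le\Phi(x^0)\le\psi+2\Delta$. It remains to check that descent rounds lower $F$, and that each phase ends with $\Psi^*-\psi\le\Gamma/2$.

\emph{Descent rounds.} Put $\mathcal G(x)=F(x)-\psi-\theta\Gamma/16$. A descent round is not a cut, so $\mathcal G(x)>\theta\Gamma/16$. It is not an ascent, so $F(x)-\psi'>\mathcal G(x)+\theta\Gamma/32$. By \eqref{descineq} and the choice of $e$,
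\[
\mathcal G(x')\le(1-\mu_xJ/4)\,\mathcal G(x).
\]
Thus $F$ decreases, and there are $\Ot(\kappa_x/J)$ consecutive descent rounds at most.

\emph{Ascents.} Each raises $\psi$ by at least $\theta\Gamma/32$, so a phase has at most $32/\theta$ of them.

\emph{Cuts.} Suppose $\Psi^*-\psi>\Gamma/2$ at the end of a phase, and hence throughout it. At a cut, $F(x)\le\psi+\theta\Gamma/4$. Then \eqref{cutineq} gives
\[
\tn{y^*-\tilde y}^2\le\tn{y^*-z}^2-\theta D^2/4 .
\]
If $\tn{y^*-z}\le D$, as it is at the start of the phase, then $\tn{y^*-\tilde y}\le\tn{y^*-z}-\theta D/8$. By \eqref{yerr}, $\tn{\hat y-\tilde y}\le\theta D/20$. Projection onto a ball containing $y^*$ does not increase the distance to $y^*$. So each cut lowers $\tn{y^*-z}$ by at least $\theta D/16$. More than $16/\theta$ cuts are then impossible, a contradiction.

After the last phase $\Psi^*-\Psi(y)\le\delta$. Also $f(x^0,y)-\Psi(y)\le2\Delta<H$. Lemma \ref{lembasic}(a) and (c) show that the output has gap at most $\varepsilon$.

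There are logarithmically many phases, each with $\Ot(\kappa_x/(\theta J))$ rounds. By Lemma \ref{lemcost}, the total number of queries is
\[
\Ot\Big(\sqrt{\chi J}\,\frac{\kappa_x}J\big(J+\sqrt{\chi\kappa_y}\big)\Big)\ \text{ under \textbf{C4}},\qquad
\Ot\Big(\sqrt{\kappa_xJ}\,\frac{\kappa_x}J\big(J+\sqrt{\kappa_y/\kappa_x}\big)\Big)\ \text{ under \textbf{C4'}}.
\]
Substituting the two values of $J$ gives the stated bounds.\qed

\section{Proofs for section \ref{seclower}}\label{applower}

Define the \emph{force} on run $\alpha$ by
\[
\varphi_\alpha=\min\big\{\big(\norm v-Z_\alpha(z^\alpha)\big)_+/j,\ \alpha\big\}.
\]
Then $\nabla_vT_\alpha=\varphi_\alpha v/\norm v$, read as $0$ at $v=0$, and $\nabla_zT_\alpha=-\varphi_\alpha\nabla Z_\alpha$. We will use
\begin{equation}\label{Zfacts}
0\le\partial_iZ_\alpha\le4,\qquad0\le Z_\alpha(z)\le\sum_{i=1}^{j+1}\big((z_i)_++2\alpha\big).
\end{equation}
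Let $\pi$ be the maximizer in $O(p)$ and put $\delta_l=(c_l-\pi)_+$, with $\delta_{n+1}=0$. Then $\partial_lO=-\delta_l$, and $1\ge\delta_1\ge\delta_2\ge\cdots$.

\subsection{Smoothness}
The objective defining $O$ is $n$-strongly concave in $\pi$. Hence $|\pi(p)-\pi(p')|\le\norm{p-p'}_1/n$, and $\nabla O$ is $1$-Lipschitz on $\{p\ge0\}$. The map $t\mapsto s(\norm{t_+})$ has gradient $6(1-\norm{t_+})_+\,t_+$. This gradient is $C$-Lipschitz and has norm at most $3/2$. The masses $p_l$ depend on disjoint sets of variables, and each has a bounded, $C$-Lipschitz gradient. Since $\delta_l\le1$, the function $O\circ p$ has a $C$-Lipschitz gradient.

Next, $\nabla Z_\alpha$ is $(C/\alpha)$-Lipschitz with norm at most $4\sqrt{j+1}$, and $\varphi_\alpha\le\min\{\alpha,\norm v/j\}$. Under increments $dv$ and $dz$, therefore,
\begin{itemize}
\item $\nabla_vT_\alpha$ changes by at most $C(\norm{dv}/j+\norm{dz}/\sqrt j)$;
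\item $\nabla_zT_\alpha$ changes by at most $C(\norm{dv}/\sqrt j+\norm{dz})$.
\end{itemize}
The runs use disjoint variables and $S\le j$, so $\sum_\alpha T_\alpha$ has a $C$-Lipschitz gradient. The remaining terms of $V$ are $C$-smooth, and $\norm B\le2$.

\subsection{A single level}
Call run $\alpha$ \emph{finished} if $z^\alpha_i\ge b^\alpha_i$ for all $i$.

\begin{lem}\label{lemrun}
If run $\alpha$ is unfinished, then $\varphi_\alpha\le\norm{\nabla_{z^\alpha}V}$.
\end{lem}
\begin{proof}
Let $i$ be the first index with $z_i<b_i^\alpha$. Then $s(z_{i-1}/\alpha)=1$, so
\[
\partial_{z_i}V\le-\varphi_\alpha\sigma'(z_i/\alpha+2)-(z_i)_- .
\]
If $z_i\ge-\alpha$, the first term is $-\varphi_\alpha$. Otherwise the second is less than $-\alpha\le-\varphi_\alpha$.
\end{proof}

For $\delta\in[0,1]$ and a vector $t$ supported on the coordinates $(v,h)$, define
\begin{gather*}
A^\delta(\xi)=-\delta\sigma(r+2)+V(\xi)+\ip t\xi,\\
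P(r)=-\delta\sigma(r+2)+\tfrac12r_-^2+\tfrac1{2j}(r-1)_+^2,\qquad Q(h)=\tfrac12\dist(h,[0,1])^2 .
\end{gather*}
The first two terms of $P$ have a convex sum, because $\sigma''(r+2)$ is supported on $[-2,-1]$. So $P$ and $Q$ are convex.

\begin{lem}\label{lemlevel}
Write $\nabla A^\delta(\xi)=\zeta+\eta_re_r+\eta_he_h$, where $e_r,e_h$ are the coordinate vectors of $r,h$ and $\eta_r,\eta_h$ are any scalars. Then
\[
A^\delta(\xi)-\inf A^\delta\le CS(n+j)\norm\zeta^2+M_r+M_h,
\]
where
\[
M_r=\sup_{r'}\{\eta_r(r-r')-D_P(r',r)\},\qquad M_h=\sup_{h'}\{\eta_h(h-h')-D_Q(h',h)\}.
\]
\end{lem}
\begin{proof}
Let $\zeta_\alpha=\nabla_{z^\alpha}V(\xi)$ be the part of $\zeta$ on run $\alpha$. Put $\varphi'_\alpha=0$ if the run is unfinished and $\varphi_\alpha<\alpha$. Put $\varphi_\alpha'=\varphi_\alpha$ otherwise. By Fenchel's inequality, for all $(v',z')$,
\[
T_\alpha(v',z')\ge\varphi_\alpha'\big(\norm{v'}-Z_\alpha(z')\big)-\tfrac j2\varphi_\alpha'^2 .
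\]
At $\xi$ the slack in this inequality is $\epsilon_\alpha=\frac j2(\varphi_\alpha-\varphi_\alpha')^2$. Define
\[
Y_\alpha=\omega_\alpha-\varphi_\alpha'Z_\alpha,\qquad
N(v,h)=P(r)+Q(h)+\tfrac\nu2\big(\norm v^2+h^2\big)+\Big(\sum_\alpha\varphi_\alpha'\Big)\norm v+\ip t{(v,h)} .
\]
Then
\begin{equation}\label{split}
A^\delta(\xi)-\inf A^\delta\le\big(N(v,h)-\inf N\big)+\sum_\alpha\big(Y_\alpha(z^\alpha)-\inf Y_\alpha+\epsilon_\alpha\big).
\end{equation}

\emph{The term $N$.} The function $N$ is convex. Its gradient at $(v,h)$ is $\zeta'+\eta_re_r+\eta_he_h$, where Lemma \ref{lemrun} gives
\[
\norm{\zeta'}\le\norm\zeta+\sum_\alpha(\varphi_\alpha-\varphi_\alpha')\le(1+\sqrt S)\norm\zeta .
\]
The Bregman divergence of $N$ is at least $D_P+D_Q$ plus $\frac\nu2$ times the squared distance. Hence
\[
N(v,h)-\inf N\le\norm{\zeta'}^2/(2\nu)+M_r+M_h .
\]

\emph{Finished runs.} Let $\bar Z(z)=\sum_i\alpha\sigma(z_i/\alpha+2)$. Then $\bar Z\ge Z_\alpha$, with equal values and gradients at $z^\alpha$. The function $\omega_\alpha-\varphi_\alpha\bar Z\le Y_\alpha$ is separable, and it is convex because $\varphi_\alpha\le\alpha$. On $\{z\ge b^\alpha\}$ it equals $\frac12\sum_i(z_i-b_i^\alpha-\varphi_\alpha)^2$ plus a constant. So $Y_\alpha(z^\alpha)-\inf Y_\alpha\le\frac12\norm{\zeta_\alpha}^2$, and $\epsilon_\alpha=0$.

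\emph{Unfinished runs.} Here $\varphi_\alpha\le\norm{\zeta_\alpha}$, so $\epsilon_\alpha\le\frac j2\norm{\zeta_\alpha}^2$. Since $\nabla\omega_\alpha=\zeta_\alpha+\varphi_\alpha\nabla Z_\alpha$,
\[
Y_\alpha(z^\alpha)\le\omega_\alpha(z^\alpha)=\tfrac12\norm{\nabla\omega_\alpha}^2\le Cj\norm{\zeta_\alpha}^2 .
\]
If $\varphi_\alpha'=0$, then $\inf Y_\alpha=0$. Otherwise $\varphi_\alpha'=\alpha\le\norm{\zeta_\alpha}$. Then \eqref{Zfacts} and $\alpha>c_0/(2n)$ give
\[
\inf Y_\alpha\ge-\alpha-Cj\alpha^2\ge-C(n+j)\norm{\zeta_\alpha}^2 .
\]
Substituting these bounds in \eqref{split} proves the lemma.
\end{proof}

\subsection{The P\L{} inequality of Proposition \ref{propPL}}\label{appPL}
Fix $y$ and let $t=B^Ty$. We study $g_y(x)=g(x)+\ip tx$, which differs from $f(\cdot,y)$ by a constant. Fix $x$. Let $\rho_l=\norm{\nabla_{\xi_l}g_y(x)}$ and $\rho=\norm{\nabla g_y(x)}$. On each level, $t$ is supported on $(v,h)$. It is orthogonal to the vector
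\[
\mathbf e:\qquad r=h=1,\quad u_i=1/\sqrt j,\quad z^\alpha=0,
\]
because $B\mathbf e=0$. Write $A_l^\delta$ for $A^\delta$ with the tilt $t_l$ of level $l$.

\textbf{Step 1: comparison with single levels.} Let $\beta_l=-\delta_lp_l+V(\xi_l)+\ip{t_l}{\xi_l}$. Then $g_y(x)=\sum_l\beta_l-\frac n2\pi^2$. For any $\pi'\ge0$ put $\delta_l'=(c_l-\pi')_+$. Since $p_l\le\sigma(r_l+2)$ everywhere,
\begin{equation}\label{dual}
g_y(x)-\inf g_y\le\sum_l\big(\beta_l-\inf A_l^{\delta_l'}\big)+\tfrac n2\big(\pi'^2-\pi^2\big).
\end{equation}
The gradient on level $l$ is
\[
\nabla_{\xi_l}g_y=\nabla V+t_l-\delta_l\sigma'(r_l+2G_{l-1})e_r-\mathbf f_l,\qquad \mathbf f_l=2\delta_{l+1}\sigma'(r_{l+1}+2G_l)\nabla G(\xi_l),
\]
with $\mathbf f_n=0$. The vector $\mathbf f_l$ is nonnegative, has norm at most $3\delta_{l+1}$, and vanishes if $G_l=1$. It is supported on those coordinates among $h$ and the $z^\alpha_{j+1}$ that lie in $(0,1)$. On such a run coordinate $\partial V\le0$, so $|\partial V|\le|\partial g_y|$.

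Consequently, for any $\delta'\in[0,1]$, Lemma \ref{lemlevel} applies to $A_l^{\delta'}$ at $\xi_l$ with $\norm\zeta\le\rho_l$ and
\begin{equation}\label{etas}
\eta_r=\delta_l\sigma'(r_l+2G_{l-1})-\delta'\sigma'(r_l+2),\qquad\eta_h=(\mathbf f_l)_h\in[0,3\delta_l].
\end{equation}
If $\eta_h\ne0$ then $0<h<1$, so in all cases $M_h\le\eta_h+\eta_h^2/2\le C\delta_l$.

Let $k$ be the first index with $G_k<1$ and $\delta_{k+1}>0$. If there is none, put $k=n+1$. For $l<k$ we have $\mathbf f_l=0$, and $G_{l-1}=1$ whenever $\delta_l>0$. Taking $\delta'=\delta_l$ makes both terms in \eqref{etas} vanish. So
\begin{equation}\label{open}
\beta_l=A_l^{\delta_l}(\xi_l)\le\inf A_l^{\delta_l}+CS(n+j)\rho_l^2\qquad(l<k).
\end{equation}
If $k=n+1$, then \eqref{dual} with $\pi'=\pi$ completes the proof. From now on $k<n$. Put $\delta=\delta_k$. Then $\delta>1/(2n)$ and $G_{k-1}=1$.

\textbf{Step 2: the gain from the levels ahead.} We claim that
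\begin{equation}\label{gain}
g_y(x)-\inf g_y\le CS(n+j)\rho^2+Cn\min\{\delta^2+j\delta^3,\ \delta\}.
\end{equation}

First take $\pi'=\pi$. For $l\ge k$ we have $\beta_l\le A_l^{\delta_l}(\xi_l)+2\delta_l$. In \eqref{etas}, $\eta_r\in[-\delta_l,0]$, and $\eta_r=0$ unless $-2<r_l<1$. For such $r_l$ we have $D_P(r',r_l)\ge(r'-1)_+^2/(2j)$. Hence $M_r\le3\delta_l+j\delta_l^2/2$, and
\[
\beta_l-\inf A_l^{\delta_l}\le CS(n+j)\rho_l^2+C(\delta_l+j\delta_l^2).
\]
At most $2n\delta+1\le4n\delta$ indices $l\ge k$ have $\delta_l>0$. With \eqref{dual} and \eqref{open}, this gives the first bound in \eqref{gain}.

Next take $\pi'=c_k=\pi+\delta\le1$. The last term of \eqref{dual} is at most $n\delta$. For $l<k$ we have $\delta_l'\le\delta_l$, so $\inf A_l^{\delta_l'}\ge\inf A_l^{\delta_l}$ and \eqref{open} still applies. For $l\ge k$ we have $\delta'_l=0$, $\beta_l=A_l^0(\xi_l)-\delta_lp_l$ and $\eta_r\in[0,\delta_l]$. The term $\frac12r_-^2$ in $P$ gives
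\[
M_r\le\eta_r(r_l)_++\eta_r^2/2\le\delta_l(p_l+1).
\]
Hence $\beta_l-\inf A_l^0\le CS(n+j)\rho_l^2+C\delta$. Summing over $l$ gives the second bound in \eqref{gain}.

\textbf{Step 3: the gradient at level $k$.} We claim that
\begin{equation}\label{slope}
\delta\le C\sqrt S\,\rho .
\end{equation}
The constants in this step do not depend on $c_0$. We may assume $\rho<1$. All coordinates below belong to level $k$.

Since $G_k<1$, we have $h<1$, and every run is unfinished. Lemma \ref{lemrun} gives $\varphi_\alpha\le\rho$ for all $\alpha$, and $\sum_\alpha\varphi_\alpha\le\sqrt S\rho$. Let $\alpha_*$ be the smallest element of $\mathcal A$ exceeding $\rho$. Then $\alpha_*\le2\rho+c_0/n$. Since $\varphi_{\alpha_*}<\alpha_*$, we have $\norm v\le Z_{\alpha_*}+j\alpha_*$. Also
\[
\norm{\nabla\omega_{\alpha_*}}\le\rho+\varphi_{\alpha_*}\norm{\nabla Z_{\alpha_*}}\le C\sqrt j\,\alpha_* .
\]
Each $(z_i^{\alpha_*})_+$ is at most $b_i^{\alpha_*}+|\partial_i\omega_{\alpha_*}|$. So \eqref{Zfacts} yields
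\begin{equation}\label{vbound}
\norm v\le1+Cj\alpha_* .
\end{equation}

Now differentiate $g_y$ along $\mathbf e$ on level $k$. The tilt contributes nothing. The terms $Q(h)$ and $-\mathbf f_k$ contribute nonpositive amounts. Since $G_{k-1}=1$, the reward and the term $\frac12r_-^2$ together contribute $-\delta\sigma'(r+2)-r_-\le-\delta$. As $\norm{\mathbf e}=\sqrt3$,
\[
-\sqrt3\,\rho\le-\delta+\frac{(r-1)_+}j+\nu\big(\sqrt2\norm v+1\big)+\sqrt2\sum_\alpha\varphi_\alpha .
\]
By \eqref{vbound}, $\delta\le C\sqrt S\rho+Cc_0/n$. Fix $c_0$ so that $Cc_0\le1/4$ here. Since $\delta>1/(2n)$, \eqref{slope} follows.

\textbf{Conclusion.} Considering $\delta\le j^{-1/2}$ and $\delta>j^{-1/2}$ separately gives
\[
\min\{\delta^2+j\delta^3,\delta\}\le2\sqrt j\,\delta^2 .
\]
With \eqref{gain} and \eqref{slope}, this gives $g_y(x)-\inf g_y\le CS(n\sqrt j+j)\rho^2$.\qed

\subsection{Proof of Proposition \ref{propchain}}
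(a) Consider a coordinate of depth at least $t+1$. All coordinates of its own depth, of the preceding depth and of later depths vanish. The bilinear term joins only equal or adjacent depths, so it contributes nothing. The quadratic terms, the distance terms and $\nabla_vT_\alpha$ contribute nothing at a zero coordinate. Neither does $\nabla G$.

Three cases remain. For $r_l$ with $l\ge2$, we have $G_{l-1}=0$, and $\sigma'(0)=0$. For $z_1^\alpha$, we have $v=0$, so $\varphi_\alpha=0$. For $z_i^\alpha$ with $i\ge2$, we have $\partial_iZ_\alpha=0$ because $s(0)=s'(0)=\sigma'(0)=0$.

(b) We have $\Phi(0)=g(0)\le0$. Taking $\pi=1$ shows $g\ge-n/2$, so $\Psi(0)\ge-n/2$.

Consider the point with $r=h=1$, $u_i=1/\sqrt j$ and $z^\alpha=b^\alpha$ on every level. There $Bx=0$, $\norm v=\sqrt2$ and $Z_\alpha\ge1$. Hence
\[
V\le\frac{S(\sqrt2-1)^2}{2j}+\frac{3\nu}2\le\frac1{16}.
\]
Also $p_l=5/2$ and $c_l\ge1/2$, so $O(p)\le-n/8$. Thus $\Psi(y)\le-n/16$ for every $y$.

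For any $x$, Cauchy--Schwarz on each level gives
\[
\Phi(x)=g(x)+\tfrac{j(j+1)}2\norm{Bx}^2\ge g(x)+\tfrac12\sum_l(r_l-h_l)^2 .
\]
Taking $\pi=0$ in $O$,
\[
\Phi(x)\ge\sum_l\Big(-p_l+\tfrac12(r_l-h_l)^2+\tfrac12\dist(h_l,[0,1])^2\Big).
\]
Since $p_l\le3+|r_l-h_l|+\dist(h_l,[0,1])$, each summand is at least $-4$. If the levels after $k$ vanish, the summands with $l\ge k+2$ are zero. So $\Phi(x)\ge-4(k+1)\ge-n/32$.\qed

\subsection{Proof of Theorem \ref{thmlower}}
Take $j=\lfloor c_1\sqrt{\kappa_y}\rfloor$ and $n=\lfloor c_1\kappa_x/(\sqrt j\log\kappa_x)\rfloor$, with $c_1$ a small absolute constant. If the constant $C$ in the theorem is large enough, then $n\ge512$ and $j\ge4S$. We have $S=\mathcal O(\log\kappa_x)$ and $j\le c_1\kappa_x/\log\kappa_x$. So by Proposition \ref{propPL}, the condition numbers of \eqref{hard} are at most $\kappa_x$ and $\kappa_y$. Rescaling values and variables changes the smoothness constant to $L$ and the number $n/2$ to $\Delta$, and leaves the condition numbers unchanged.

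Let the algorithm make $T$ queries, and regard its output as query $T+1$. In large enough dimensions, consider
\[
\tilde f(X,X')=g(\mathsf P^TX)+\ip{X'}{\mathsf QB\mathsf P^TX}-\frac{\norm{X'}^2}{2j(j+1)},
\]
where $\mathsf P$ and $\mathsf Q$ have orthonormal columns. This problem is bilinear and has the same constants as $f$. Its initial gap is the same, and its gap at $(X,X')$ is at least the gap of $f$ at $(\mathsf P^TX,\mathsf Q^TX')$.

After query $t$ is made, choose the columns of depth $t$ orthogonal to all earlier columns and to queries $1,\dots,t$. At the end, choose the remaining columns orthogonal to all queries. Then query $t$ has zero coordinates at every depth at least $t$. By Proposition \ref{propchain}(a), its answer involves only columns of depth at most $t$. So the construction is consistent.

The output vanishes on all levels after $k=\lceil T/(j+2)\rceil$. If $T\le nj/256$, then $k+1\le n/128$, and Proposition \ref{propchain}(b) shows that its gap is at least $\Delta/16$. Finally,
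\[
nj\ge c\,\kappa_x\sqrt j/\log\kappa_x\ge c\,\kappa_x\kappa_y^{1/4}/\log\kappa_x .\tag*{\qed}
\]

\end{document}
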